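# A Nearly Sharp Comparison of Spectral Preconditioning and Deflation for the Conjugate Gradient Method on Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ eigenpairs of a symmetric positive-definite matrix $A$, a system with matrix $A(t)=A+tE$ can be solved by deflated conjugate gradient (deflated CG) or by preconditioned CG (PCG) with a scaled spectral preconditioner. Diouane, Gürol, Mouhtal and Orban bounded the PCG error by the deflated CG error when the eigenvalues are simple and $t$ is small. Their remainder is of order $t$ in the energy norm and can grow exponentially with the iteration index $\ell$. In exact arithmetic, we prove a two-sided comparison that requires only that $A(t)$ be positive definite. Its remainder has a closed form, involves no spectral gap, and tends to zero as $\ell$ grows. Under their assumption on the initial guess, it is of order $t^2$. A family of examples attains the remainder of the upper bound within a factor $O(\ell^3)$. Finally, suppose that the nonzero eigenvalues of the deflated matrix are simple and differ from the scaling parameter, that no residual coefficient vanishes, and that an explicit smallness condition holds. Then $k$ additional PCG iterations remove the remainder for every $\ell$.

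## 1. Introduction

We study the conjugate gradient (CG) method for a symmetric positive-definite (SPD) system $A(t)x=b$, where $A(t)=A+tE$, $E$ is symmetric, and $\|E\|_F=1$. We assume that the $k$ largest eigenvalues of $A$ and their eigenvectors are known, as happens when a sequence of related systems is solved.

Deflated CG [14] projects out the span of these eigenvectors, at a setup cost of $k$ products with $A(t)$. The scaled spectral preconditioner of [2] needs no such products. It moves the $k$ eigenvalues to a common value $\theta$, but does so only approximately when $t>0$.

Inexact spectral information has been studied from several angles. Kahl and Rittich [9] bound the effective condition number of the deflated matrix, and Giraud and Gratton [6] estimate the eigenvalues of the preconditioned matrix. Elzayyadi and Tabeart [4] examine how $\theta$ affects the error in applying the preconditioner. Nabben and Vuik [12] compare deflation with balancing, which also uses an exact coarse solve. Sifuentes, Embree and Morgan [15] give first-order perturbation bounds for GMRES and apply them to approximate deflation. The work of Greenbaum [8] and of Musco, Musco and Sidford [11] shows that tiny changes in a spectrum can delay CG considerably.

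The closest result is due to Diouane, Gürol, Mouhtal and Orban [3]. Write $\varepsilon^{P}_\ell$ and $\varepsilon^{D}_\ell$ for the energy-norm errors of PCG and deflated CG. They assume that $A$ has simple eigenvalues, that $\theta\in[\lambda_n,\lambda_k]$ is separated from $\lambda_{k+1},\dots,\lambda_n$, and that the initial residual for $A$ is orthogonal to the $k$ eigenvectors. They prove that, for $t$ below some threshold $t^*$,

$$
(\varepsilon^{P}_{\ell+1})^2\le \frac{\alpha^2}{\theta^2}(\varepsilon^{D}_{\ell})^2+\bigl(\gamma_1q^{2\ell}+\gamma_2\ell q^{2\ell-1}\bigr)t^2,
\qquad q=\frac{\lambda_k+t^*\|E\|_2}{\lambda_n-t^*\|E\|_2}-1 . \tag{1.1}
$$

Here $\alpha$ is the largest distance from $\theta$ to a nonzero eigenvalue of the deflated matrix. The threshold and the constants $\gamma_1,\gamma_2$ are obtained from eigenvector expansions and depend on the spectral gaps. Multiple eigenvalues and uniformity in $E$ are left open in [3].

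Our objective is to remove these restrictions and to determine the size of the remainder. We obtain three results.

1. Whenever $A(t)$ is SPD, the two errors bound each other up to a remainder expressed through an explicit function $R_\ell$ (Theorem 3.8). Under the assumption of [3] on the initial guess, and for $\theta\in[\lambda_n,\lambda_k]$, this implies (1.1) for every $t^*<\lambda_n/\|E\|_2$, with no gap condition and a smaller growth factor. It also lowers the remainder in the unsquared norm from $O(t)$ to $O(t^2)$ (Corollary 3.9).
2. Under a nondegeneracy assumption and an explicit smallness condition, $\varepsilon^P_{\ell+k}$ is bounded by a multiple of $\varepsilon^D_\ell$, with no remainder and a factor independent of $\ell$ (Theorem 3.10).
3. In the worst case, $R_\ell$ is the correct remainder in the upper bound, up to a polynomial factor in $\ell$. This holds for $t\ell$ small, in the range of parameters given in Section 4.

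From [2, 3] we keep the idea of multiplying a residual polynomial by $1-\lambda/\theta$. We replace the eigenvector expansions by a matrix identity, and we modify the residual polynomial where it is large.

Section 2 describes the error of deflated CG. Section 3 contains the perturbation analysis and the comparison theorems. Section 4 gives the lower bound, and Section 5 concludes.

**Notation:** The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n>0$, with orthonormal eigenvectors $s_i$. For $1\le k<n$, we set $S_k=[s_1,\dots,s_k]$ and $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The Euclidean and spectral norms are written $\|\cdot\|_2$, and $\|x\|_H^2=x^\top Hx$. The set $\mathbb P_\ell(0)$ consists of the real polynomials $p$ of degree at most $\ell$ with $p(0)=1$, and $T_\ell$ is the Chebyshev polynomial of the first kind. Arithmetic is exact, and an iteration that has reached the solution stays there.

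## 2. Deflated conjugate gradient

Let $H$ be SPD, let $Hx^*=b$, and let $W\in\mathbb R^{n\times k}$ have full column rank. Set $M=W^\top HW$ and $P=I-HWM^{-1}W^\top$. Deflated CG applies CG to $PHz=Pb$ from a vector $z_0$, and turns the iterates $z_\ell$ into
$$x_\ell^{[D]}=WM^{-1}W^\top b+P^\top z_\ell .$$

The matrix $V_1=H^{1/2}WM^{-1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $[V_1\ V_2]$, choosing $V_2=[v_{k+1},\dots,v_n]$ so that
$$\Sigma:=V_2^\top HV_2=\operatorname{diag}(\widehat\lambda_{k+1},\dots,\widehat\lambda_n).$$
Set $\xi=H^{1/2}(x^*-z_0)$. The following is [3, Proposition 2.2] in these coordinates.

**Proposition 2.1.** *The numbers $\widehat\lambda_i$ are the nonzero eigenvalues of $PH$, and*
$$\|x^*-x_\ell^{[D]}\|_H=\min_{p\in\mathbb P_\ell(0)}\|p(\Sigma)V_2^\top\xi\|_2 .$$

*Proof.* Let $C=V_2^\top H^{1/2}$. Then $PHP^\top=PH=C^\top C$ and $CC^\top=\Sigma$, which gives the first claim.

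The vector $x^*$ solves the projected system, and $x^*-x_\ell^{[D]}=P^\top(x^*-z_\ell)$. The error therefore equals $\|C(x^*-z_\ell)\|_2$. On a consistent semidefinite system, CG minimizes this quantity over $x^*-z_\ell=p(PH)(x^*-z_0)$ with $p\in\mathbb P_\ell(0)$. Finally, $Cp(PH)=p(\Sigma)C$. ∎

## 3. Deflated CG and PCG for a perturbed system

Let $t\ge0$ be such that $H:=A(t)$ is SPD. We use the notation of Section 2 with $W=S_k$. For $\theta>0$, let
$$U=I+S_k\bigl(\sqrt\theta\,\Lambda_k^{-1/2}-I\bigr)S_k^\top .$$
PCG applies CG to $UHU\tilde x=Ub$ and returns $x_\ell^{[P]}=U\tilde x_\ell$. We start it from $x_0^{[P]}=z_0\neq x^*$, and write
$$\varepsilon_0=\|x^*-z_0\|_H,\qquad \varepsilon_\ell^P=\|x^*-x_\ell^{[P]}\|_H,\qquad \varepsilon_\ell^D=\|x^*-x_\ell^{[D]}\|_H .$$

Fix any interval $[\underline\mu,\overline\mu]$, with $0<\underline\mu<\overline\mu$, that contains the spectrum of $UHU$. Let $\kappa=\overline\mu/\underline\mu$ and $q=\kappa-1$, and let $\|p\|_\infty$ be the maximum of $|p|$ on this interval. The perturbation enters through
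$$N=tH^{1/2}U^2ES_kM^{-1/2},\qquad \nu=\|N\|_F,\qquad \tau_\ell=\frac{2\ell^2\nu}{\overline\mu-\underline\mu},$$
and the initial guess through
$$\omega=\|M^{-1/2}S_k^\top(b-Hz_0)\|_2\,/\,\varepsilon_0 .$$
The leading factor of our bound is
$$
\sigma=\frac1\theta\min\Bigl\{\sqrt{\alpha^2+\nu^2},\ \max\{\overline\mu-\theta,\theta-\underline\mu\}\Bigr\},\qquad \alpha=\max_{i>k}|\widehat\lambda_i-\theta| .
$$

### 3.1. Perturbation analysis

We first express both methods through one symmetric matrix, $K=H^{1/2}U^2H^{1/2}$.

**Lemma 3.1.** *Let $Y=KV_2-V_2\Sigma$ and $J=(K-\theta I)V_2$.*

*(i) $K$ has the spectrum of $UHU$, and $\varepsilon_\ell^P=\min_{p\in\mathbb P_\ell(0)}\|p(K)\xi\|_2$.*

*(ii) $V_2^\top KV_2=\Sigma$, so every $\widehat\lambda_i$ lies in $[\underline\mu,\overline\mu]$. Moreover, $(K-\theta I)V_1=N$ and $\|V_1^\top\xi\|_2=\omega\varepsilon_0$.*

*(iii) $Y=V_1N^\top V_2$, $\|J\|_2\le\theta\sigma$, and*
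$$KJ-J\Sigma=NN^\top V_2. \tag{3.1}$$

*Proof.* (i) The identity $K(H^{1/2}U)=(H^{1/2}U)(UHU)$ gives the spectrum. It also turns the CG minimization property for $UHU$ into the stated formula.

(ii) We have $K-H=H^{1/2}S_k(\theta\Lambda_k^{-1}-I)S_k^\top H^{1/2}$ and $S_k^\top H^{1/2}V_2=0$. Hence $V_2^\top KV_2=\Sigma$. Since $U^2AS_k=\theta S_k$,
$$(K-\theta I)V_1=H^{1/2}(U^2H-\theta I)S_kM^{-1/2}=N.$$
Also, $V_1^\top\xi=M^{-1/2}S_k^\top(b-Hz_0)$.

(iii) By (ii), $Y=V_1V_1^\top KV_2=V_1N^\top V_2$. Therefore $KJ-J\Sigma=(K-\theta I)Y=NN^\top V_2$. The two terms of $J=V_2(\Sigma-\theta I)+Y$ have orthogonal ranges, so $\|J\|_2^2\le\alpha^2+\nu^2$. We also have $\|J\|_2\le\|K-\theta I\|_2$. ∎

The right-hand side of (3.1) is quadratic in $N$, and no gap was needed to obtain it. The next assumption, taken from [3], makes $\omega$ small too. We use it only where stated.

**Assumption 1.** *The initial guess satisfies $S_k^\top(b-Az_0)=0$.*

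It holds for $z_0=S_k\Lambda_k^{-1}S_k^\top b$.

**Lemma 3.2.** *Suppose that $\lambda':=\lambda_k-t\|E\|_2>0$. Then $\nu\le t\|U\|_2\sqrt{\overline\mu/\lambda'}$, where $\|U\|_2\le1$ if $\theta\le\lambda_k$. Under Assumption 1, $\omega\varepsilon_0\le t\|z_0\|_2/\sqrt{\lambda'}$.*

*Proof.* We have $M\succeq\lambda'I$, $\|H^{1/2}U\|_2^2=\|K\|_2\le\overline\mu$, and $\|E\|_F=1$. Under Assumption 1, $S_k^\top(b-Hz_0)=-tS_k^\top Ez_0$. ∎

We can now transfer any polynomial from one method to the other.

**Proposition 3.3.** *For every real polynomial $p$ of degree at most $\ell$,*
$$\|(I-K/\theta)\,p(K)\xi\|_2\le\sigma\|p(\Sigma)V_2^\top\xi\|_2+\frac\nu\theta(\omega+\tau_\ell)\|p\|_\infty\,\varepsilon_0, \tag{3.2}$$
$$\|p(\Sigma)V_2^\top\xi\|_2\le\|p(K)\xi\|_2+\tau_\ell(\omega+\tau_\ell)\|p\|_\infty\,\varepsilon_0 . \tag{3.3}$$

*Proof.* Work in an orthonormal eigenbasis of $K$, with eigenvalues $\mu_j$. For any matrix $X$, the entries of $p(K)X-Xp(\Sigma)$ are $(p(\mu_j)-p(\widehat\lambda_i))X_{ji}$. The mean value theorem gives the standard estimate (cf. [10])
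$$\|p(K)X-Xp(\Sigma)\|_F\le\|p'\|_\infty\|KX-X\Sigma\|_F. \tag{3.4}$$
Markov's inequality [1] states that $\|p'\|_\infty\le2\ell^2\|p\|_\infty/(\overline\mu-\underline\mu)$. Thus $\nu\|p'\|_\infty\le\tau_\ell\|p\|_\infty$ and $\nu^2\|p''\|_\infty\le\tau_\ell^2\|p\|_\infty$.

Since $(K-\theta I)\xi=NV_1^\top\xi+JV_2^\top\xi$,
$$(K-\theta I)p(K)\xi=Jp(\Sigma)V_2^\top\xi+p(K)NV_1^\top\xi+\bigl(p(K)J-Jp(\Sigma)\bigr)V_2^\top\xi .$$
The three terms have norms at most $\theta\sigma\|p(\Sigma)V_2^\top\xi\|_2$, $\nu\omega\|p\|_\infty\varepsilon_0$ and $\nu\tau_\ell\|p\|_\infty\varepsilon_0$. The last bound uses (3.1) and (3.4). This proves (3.2).

For (3.3), let $F=V_2^\top p(K)V_2-p(\Sigma)$, so that
$$p(\Sigma)V_2^\top\xi=V_2^\top p(K)\xi-V_2^\top p(K)V_1\,V_1^\top\xi-FV_2^\top\xi .$$
We have $V_1^\top p(K)V_2=V_1^\top(p(K)V_2-V_2p(\Sigma))$ and $\|Y\|_F\le\nu$. By (3.4), the second term has norm at most $\tau_\ell\omega\|p\|_\infty\varepsilon_0$.

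To bound $F$, use Newton's formula with divided differences,
$$p(\mu)=p(\widehat\lambda_i)+p[\widehat\lambda_i,\widehat\lambda_h](\mu-\widehat\lambda_i)+p[\widehat\lambda_i,\widehat\lambda_h,\mu](\mu-\widehat\lambda_i)(\mu-\widehat\lambda_h).$$
Set $\mu=\mu_j$, multiply by $(V_2)_{ji}(V_2)_{jh}$, and sum over $j$. The linear term disappears because $V_2^\top KV_2=\Sigma$. Hence
$$F_{ih}=\sum_jp[\widehat\lambda_i,\widehat\lambda_h,\mu_j]\,Y_{ji}Y_{jh}.$$
By the Cauchy–Schwarz inequality, $\|F\|_F\le\frac12\|p''\|_\infty\|Y\|_F^2\le\tau_\ell^2\|p\|_\infty$. ∎

### 3.2. Polynomial approximation

The residual polynomial of CG can be exponentially large between eigenvalues, which makes Proposition 3.3 weak when it is applied directly. In this section, we find a polynomial of the same degree that is almost as effective and has a smaller maximum. Since $\mathbb P_\ell(0)$ is invariant under scaling of the variable, we work on $[1,\kappa]$.

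**Definition 3.4.** For $\ell\ge1$, $q>0$ and $0<\eta\le1$, let
$$
R_\ell(q,\eta)=\frac1{T_\ell(1+c)},\qquad c=\frac1q\left(1+\cosh\frac{\operatorname{arccosh}(1/\eta)}{\ell}\right). \tag{3.5}
$$
We also set $R_\ell(q,0)=0$.

This quantity comes from the polynomial $\mathcal T(\lambda)=T_\ell(1+c(1-\lambda))$, which satisfies
$$
\mathcal T(0)=\frac1{R_\ell(q,\eta)},\qquad \mathcal T(\kappa)=\frac{(-1)^\ell}\eta,\qquad \mathcal T(y_j)=(-1)^j\ \text{ at }\ y_j=1+\frac{1-\cos(j\pi/\ell)}c,\quad 0\le j<\ell. \tag{3.6}
$$
Since $c\ge2/q$, the points $y_j$ lie in $[1,\kappa)$.

**Lemma 3.5.** *Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*(i) $R_\ell(q,\eta)\le R_\ell(q,1)\le2\varrho^\ell$.*

*(ii) $R_\ell(q,\eta)/\eta$ is nonincreasing in $\eta$ and is at most $q^\ell$.*

*(iii) If $0<q'\le q$, then $R_\ell(q,\eta)\le(q/q')^\ell R_\ell(q',\eta)$.*

*Proof.* The number $c$ decreases as $\eta$ increases, and $R_\ell(q,1)=1/T_\ell(1+2/q)$ is the classical Chebyshev bound for CG. This gives (i).

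The roots $r_j$ of $\mathcal T$ lie in $(1,\kappa)$ and increase with $\eta$. By (3.6), $R_\ell(q,\eta)/\eta=\prod_j(\kappa/r_j-1)$, which gives (ii).

Finally, $T_\ell(1+c)$ is a positive multiple of a product of $\ell$ factors $c+c_j$ with $c_j>0$, and $c$ is proportional to $1/q$. This gives (iii). ∎

The next lemma shows that $\mathcal T$ is extremal. Its proof adapts the classical Koebe–Pick distortion argument to the comb map of a polynomial preimage; see [5] for such maps.

**Lemma 3.6.** *Let $Q$ be a real polynomial of degree at most $\ell$ with $(-1)^jQ(u_j)\ge1$ at points $1\le u_0<\dots<u_\ell\le\kappa$. If $|Q(u^*)|\ge1/\eta$ for some $u^*\in[1,\kappa]$, then $|Q(0)|\ge1/R_\ell(q,\eta)$.*

*Proof.* Each value in $(-1,1)$ is taken in all $\ell$ intervals $(u_j,u_{j+1})$. Hence $Q$ has degree $\ell$, and the complex preimage $\mathcal E=Q^{-1}([-1,1])$ is a finite union of intervals in $[1,\kappa]$. The Green function of $\mathbb C\setminus\mathcal E$ with pole at infinity is [13, Chapters 4 and 5]
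$$g(z)=\frac1\ell\log\bigl|Q(z)+\sqrt{Q(z)^2-1}\bigr|=\int\log|z-y|\,d\mathfrak m(y)+c_0 ,$$
where $\mathfrak m$ is a probability measure on $\mathcal E$ and $c_0$ is real. The function $g$ is continuous, vanishes on $\mathcal E$, and is positive elsewhere. At real points outside $\mathcal E$, $|Q|=\cosh(\ell g)$.

Put $s=g(u^*)$, so that $\cosh(\ell s)\ge1/\eta$. Since $|Q(0)|=T_\ell(\cosh g(0))$, it suffices to prove
$$\cosh g(0)\ge1+(1+\cosh s)/q. \tag{3.7}$$

For $\operatorname{Im}z\ge0$ and $z\notin\mathcal E$, define $G(z)=\int\log(z-y)\,d\mathfrak m(y)+c_0$, with arguments in $[0,\pi]$. The function $f=e^G$ maps the open upper half-plane into itself and is real on $\mathbb R\setminus[1,\kappa]$. By reflection, it extends holomorphically to $\Omega=\mathbb C\setminus[1,\kappa]$. There $|f|=e^g>1$, and $f$ has a simple pole at infinity.

Let $\phi=\pi\,\mathfrak m((u^*,\infty))$. We claim that $f$ omits on $\Omega$ the values $e^{r+i\phi}$ with $0<r\le s$. On the segment from $u^*$ to a nearest point of $\mathcal E$, the function $g$ takes every such value $r$, while $\operatorname{Im}G=\phi$. Thus $r+i\phi=G(u)$ for some $u\in[1,\kappa]\setminus\mathcal E$. If $f(z)=e^{r+i\phi}$ with $z\in\Omega$, then $\operatorname{Im}z\ge0$ and $G(z)=G(u)$. There are two cases.

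- If $\operatorname{Im}z>0$, then $(G(z)-G(u))/(z-u)$ is the mean of $G'$ along the segment from $u$ to $z$. This mean is nonzero, because $\operatorname{Im}G'<0$ in the upper half-plane.
- If $z$ is real, then $\operatorname{Im}G(z)=\operatorname{Im}G(u)$ forces $\mathfrak m$ to have no mass on the side of $u$ that contains $z$. Then $g(z)>g(u)$.

Both cases contradict $G(z)=G(u)$, which proves the claim.

Consequently, $\Phi=\frac12(e^{-i\phi}f+e^{i\phi}/f)$ maps $\Omega$ into the complement of $[-1,\cosh s]$ and has a simple pole at infinity. The Green function of the complement of an interval $[a_1,a_2]$ satisfies
$$\cosh g_{[a_1,a_2]}(z)=\frac{|z-a_1|+|z-a_2|}{a_2-a_1}.$$
The difference $g_{[-1,\cosh s]}\circ\Phi-g_{[1,\kappa]}$ is harmonic on $\Omega$ and bounded at infinity, and its lower limits on $[1,\kappa]$ are nonnegative. By the minimum principle, it is nonnegative at $0$. Using $|\Phi+1|+|\Phi-1|=2\cosh g$, we obtain
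$$1+\frac2q\le\frac{|\Phi(0)+1|+|\Phi(0)-\cosh s|}{1+\cosh s}\le\frac{2\cosh g(0)+\cosh s-1}{1+\cosh s}.$$
This rearranges to (3.7). ∎

**Proposition 3.7.** *Let $0<\eta\le1$ and $R=R_\ell(q,\eta)$. For every $p\in\mathbb P_\ell(0)$, there is $\tilde p\in\mathbb P_\ell(0)$ such that*
$$|\tilde p|\le\max\{|p|,R\}\quad\text{and}\quad|\tilde p|\le R/\eta\qquad\text{on }[1,\kappa].$$

*Proof.* Let $w=\min\{\max\{|p|,R\},R/\eta\}$. This function is continuous and satisfies $w\ge R$. Let $\tilde p$ minimize $\|\tilde p/w\|_\infty$ over $\mathbb P_\ell(0)$, with minimum $\beta$. We must show that $\beta\le1$.

The functions $\lambda/w,\dots,\lambda^\ell/w$ form a Haar system on $[1,\kappa]$. By the alternation theorem [1, Chapter 3], $\tilde p/w$ takes the values $\pm\beta$ alternately at points $u_0<\dots<u_\ell$.

Suppose that $\beta>1$. If $|p(u_j)|\le w(u_j)$ for all $j$, then $\tilde p-p$ alternates strictly in sign at these points. It then has $\ell$ zeros in $(1,\kappa)$ and a further zero at the origin, which is impossible. So $|p(u_j)|>w(u_j)$ for some $j$, and this forces $w(u_j)=R/\eta$.

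Lemma 3.6 now applies to $Q=\pm\tilde p/(\beta R)$ and gives $1/(\beta R)\ge1/R$. This contradicts $\beta>1$. ∎

### 3.3. Comparison between PCG and deflated CG

The main theorem follows from Propositions 3.3 and 3.7.

**Theorem 3.8.** *Let $A$ and $A(t)$ be SPD, and let $1\le k<n$, $\theta>0$ and $z_0\ne x^*$ be arbitrary. For $\ell\ge1$, set*
$$\eta_\ell=\min\Bigl\{1,\frac\nu\theta(\omega+\tau_\ell)\Bigr\},\qquad \eta_\ell'=\min\{1,\tau_\ell(\omega+\tau_\ell)\}.$$
*Then*
$$\varepsilon^P_{\ell+1}\le\sigma\,\varepsilon^D_\ell+(1+\sigma)\,R_\ell(q,\eta_\ell)\,\varepsilon_0, \tag{3.8}$$
$$\varepsilon^D_\ell\le\varepsilon^P_\ell+2R_\ell(q,\eta'_\ell)\,\varepsilon_0 . \tag{3.9}$$

*Proof.* If $\nu=0$, apply Proposition 3.3 to the optimal polynomials. If $\eta_\ell=1$ or $\eta'_\ell=1$, the corresponding inequality follows from the Chebyshev bound, because the spectra of $K$ and $\Sigma$ lie in $[\underline\mu,\overline\mu]$.

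Now let $0<\eta_\ell<1$ and $R=R_\ell(q,\eta_\ell)$. Let $p$ attain the minimum in Proposition 2.1, and let $\tilde p$ be given by Proposition 3.7. Then
$$\|\tilde p(\Sigma)V_2^\top\xi\|_2\le\varepsilon_\ell^D+R\varepsilon_0,\qquad \eta_\ell\|\tilde p\|_\infty\le R .$$
Since $(1-\lambda/\theta)\tilde p\in\mathbb P_{\ell+1}(0)$, Lemma 3.1(i) and (3.2) give (3.8).

For (3.9), let $0<\eta'_\ell<1$ and $R=R_\ell(q,\eta'_\ell)$. Apply Proposition 3.7 to the optimal PCG polynomial of degree $\ell$. Then $\|\tilde p(K)\xi\|_2\le\varepsilon^P_\ell+R\varepsilon_0$ and $\eta'_\ell\|\tilde p\|_\infty\le R$. Proposition 2.1 and (3.3) complete the proof. ∎

If $\theta\ge\overline\mu/2$, then $\sigma\le1$. In that case, PCG is at most one iteration behind deflated CG and is never ahead of it, up to the two remainders. Under Assumption 1, Lemma 3.2 shows that both remainders are $O(t^2)$ for fixed $\ell$.

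By Lemma 3.5, $R_\ell(q,\eta)$ is bounded by both $\eta q^\ell$ and the Chebyshev bound, so it tends to zero as $\ell$ grows. Table 1 shows that it can be far below both.

| $\ell$ | $\eta q^\ell$ | $R_\ell(q,1)$ | $R_\ell(q,\eta)$ |
|---|---|---|---|
| 5 | $10^{-7}$ | $8.9\times10^{-2}$ | $7.0\times10^{-8}$ |
| 10 | $10^{-2}$ | $4.0\times10^{-3}$ | $5.0\times10^{-6}$ |
| 20 | $10^{8}$ | $7.9\times10^{-6}$ | $3.5\times10^{-7}$ |

*Table 1. Approximate values of (3.5) for $q=10$ and $\eta=10^{-12}$.*

The following corollary allows a direct comparison with (1.1).

**Corollary 3.9.** *Let Assumption 1 hold, let $\theta\in[\lambda_n,\lambda_k]$, and take any $t^*\in(0,\lambda_n/\|E\|_2)$. Set $\underline\mu=\lambda_n-t^*\|E\|_2$, $\overline\mu=\lambda_k+t^*\|E\|_2$ and $D=\varepsilon_0+\sqrt{\overline\mu}\,\|z_0\|_2$. For all $t\in[0,t^*]$ and $\ell\ge1$,*
$$\varepsilon^P_{\ell+1}\le\sigma\varepsilon^D_\ell+\frac{2\kappa^2D}{\underline\mu^2}\,\ell^2q^{\ell-1}t^2, \tag{3.10}$$
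$$(\varepsilon^P_{\ell+1})^2\le\frac{\alpha^2}{\theta^2}(\varepsilon^D_\ell)^2+\frac{16\kappa^3D^2}{q\,\underline\mu^2}\,\ell^2(\sqrt\kappa-1)^{2\ell}\,t^2 . \tag{3.11}$$

*Proof.* The spectrum of $UAU$ lies in $[\lambda_n,\lambda_k]$, and $\|U\|_2\le1$. By Weyl's inequality, $[\underline\mu,\overline\mu]$ contains the spectrum of $UHU$.

We have $\theta\ge\underline\mu$ and $\sigma\le q$. Lemma 3.2 gives $\nu\le t\sqrt\kappa$ and $\omega\varepsilon_0\le t\|z_0\|_2/\sqrt{\underline\mu}$. Hence $\eta_\ell\varepsilon_0\le2\kappa\ell^2t^2D/(q\underline\mu^2)$. By Lemma 3.5, the remainder $X$ in (3.8) satisfies
$$X\le\min\bigl\{2\kappa^2\underline\mu^{-2}\ell^2q^{\ell-1}t^2D,\ 2\kappa\varrho^\ell D\bigr\},$$
which proves (3.10).

Squaring (3.8) gives
$$(\varepsilon^P_{\ell+1})^2\le\frac{\alpha^2}{\theta^2}(\varepsilon_\ell^D)^2+\frac{\nu^2}{\theta^2}(\varepsilon_\ell^D)^2+X(2\sigma\varepsilon^D_\ell+X).$$
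Since $\varepsilon^D_\ell\le2\varrho^\ell D$, the second term is at most $4\kappa\underline\mu^{-2}\varrho^{2\ell}t^2D^2$. The third is at most $12\kappa^3q^{-1}\underline\mu^{-2}\ell^2(q\varrho)^\ell t^2D^2$. Now use $\varrho\le q\le\kappa$ and $q\varrho=(\sqrt\kappa-1)^2$. ∎

We have $\sqrt\kappa-1<q/2$ and $\ell^2\le4^{\ell-1}$, and $D$ is bounded on $[0,t^*]$. Thus (3.11) implies (1.1) with an explicit $\gamma_1$ and without the term in $\gamma_2$. For large $\kappa$, the growth factor per iteration falls from about $\kappa^2$ to about $\kappa$. Multiple eigenvalues are allowed, and $\theta$ may coincide with an eigenvalue. The constants hold uniformly over all $E$ for given $\underline\mu$, $\overline\mu$ and $D$.

### 3.4. Comparison without a remainder

In this section, we show that $k$ additional iterations remove the remainder when the data are nondegenerate. Let $\zeta_i=v_i^\top\xi$ for $i>k$. The coefficient of the initial projected residual along the $i$th unit eigenvector of $PH$ has absolute value $\widehat\lambda_i^{1/2}|\zeta_i|$.

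**Assumption 2.** *The numbers $\theta,\widehat\lambda_{k+1},\dots,\widehat\lambda_n$ are distinct, and no $\zeta_i$ is zero.*

Let $\gamma$ be the smallest distance between two of the numbers $0,\theta,\widehat\lambda_{k+1},\dots,\widehat\lambda_n$. Let $\delta\ge\gamma$ be the smallest distance from $\theta$ to the others. Define
$$\zeta=\min_{i>k}\frac{|\zeta_i|}{\varepsilon_0},\qquad \chi=\frac{\nu}{\delta\zeta}\Bigl(\omega+\frac\nu\gamma\Bigr).$$

**Theorem 3.10.** *Let Assumption 2 hold and suppose that $\chi\le1/16$. Then, for every $\ell\ge1$,*
$$\varepsilon^P_{\ell+k}\le e^{12\chi}\Bigl(\frac{\alpha+2\nu}{\theta-\nu}\Bigr)^{k}\varepsilon^D_\ell . \tag{3.12}$$

*Proof.* We locate the eigenvalues of $K$, compare the coefficients of $\xi$, and then compare the two minimization problems.

Put $h=\nu^2/\delta$. Since $(n-k)\zeta^2\le1$, we have $h/\gamma\le\chi\zeta\le1/16$. It follows that $\nu\le\delta/4\le\theta/4$ and $h\le\nu$.

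*Step 1: eigenvalues.* For $i>k$, let
$$\tilde w_i=\frac{(K-\theta I)v_i}{\widehat\lambda_i-\theta}=v_i+\frac{V_1N^\top v_i}{\widehat\lambda_i-\theta}.$$
Then $\|\tilde w_i\|_2\ge1$, and (3.1) gives
$$(K-\widehat\lambda_iI)\tilde w_i=\frac{NN^\top v_i}{\widehat\lambda_i-\theta}. \tag{3.13}$$
The right-hand side has norm at most $h$. Hence $K$ has an eigenvalue $\mu_i$ with $|\mu_i-\widehat\lambda_i|\le h$. Let $w_i$ be a corresponding unit eigenvector.

Since $\|(K-\theta I)V_1\|_2\le\nu$, the Courant–Fischer theorem gives $k$ eigenvalues $\mu_1,\dots,\mu_k$ in $[\theta-\nu,\theta+\nu]$. This interval and the intervals $[\widehat\lambda_i-h,\widehat\lambda_i+h]$ are pairwise disjoint, so all $n$ eigenvalues have been found. In particular, $|\mu_j-\widehat\lambda_i|\ge3\gamma/4$ for $i>k$ and $j\ne i$.

*Step 2: coefficients.* Write $\tilde w_i=c_iw_i+r_i$ with $r_i\perp w_i$. By (3.13),
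$$\|r_i\|_2\le\frac{4h}{3\gamma}\le\frac43\chi\le\frac1{12}.$$
Since $c_i^2\ge1-\|r_i\|_2^2$, we get $1/|c_i|\le1+\|r_i\|_2^2\le1+\chi/9$. Therefore
$$
|w_i^\top\xi|\le\Bigl(1+\frac\chi9\Bigr)\Bigl(|\zeta_i|+\frac{\nu\omega}\delta\varepsilon_0+\frac{4h}{3\gamma}\varepsilon_0\Bigr)\le\Bigl(1+\frac\chi9\Bigr)\Bigl(1+\frac{4\chi}3\Bigr)|\zeta_i|\le e^{2\chi}|\zeta_i| .
$$
For $i>k\ge j$, we have $|1-\mu_i/\mu_j|\le(\alpha+2\nu)/(\theta-\nu)$. Using the polynomials $p(\lambda)\prod_{j\le k}(1-\lambda/\mu_j)$ in Lemma 3.1(i), we obtain
$$
(\varepsilon^P_{\ell+k})^2\le e^{4\chi}\Bigl(\frac{\alpha+2\nu}{\theta-\nu}\Bigr)^{2k}\Psi(\mu),\qquad \Psi(u):=\min_{p\in\mathbb P_\ell(0)}\sum_{i>k}\zeta_i^2\,p(u_i)^2. \tag{3.14}
$$
Proposition 2.1 gives $\Psi(\widehat\lambda)=(\varepsilon^D_\ell)^2$.

*Step 3: moving the nodes.* If $\ell\ge n-k$, then $\Psi(\mu)=0$ and we are done. Otherwise, $\Psi(u)$ is the Gram determinant of $1,\lambda,\dots,\lambda^\ell$ divided by that of $\lambda,\dots,\lambda^\ell$. The Cauchy–Binet formula gives Heine's representation (cf. [16, Section 2.2])
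$$
\Psi(u)=\frac{\sum_{|I|=\ell+1}\Delta(u_I)^2\prod_{i\in I}\zeta_i^2}{\sum_{|I|=\ell}\Delta(0,u_I)^2\prod_{i\in I}\zeta_i^2}, \tag{3.15}
$$
where $I\subseteq\{k+1,\dots,n\}$ and $\Delta$ is the Vandermonde determinant.

Let $d_i=\mu_i-\widehat\lambda_i$. Multiplying (3.13) by $w_i^\top$ gives $|c_id_i|\le\|N^\top w_i\|_2\|N^\top v_i\|_2/\delta$. Both families $(w_i)$ and $(v_i)$ are orthonormal, so
$$\sum_{i>k}|d_i|\le(1+\chi/9)\,\nu^2/\delta\le1.01\,h .$$

Adjoin the node $\mu_0=\widehat\lambda_0=0$, with $d_0=0$. Each ratio $(\mu_i-\mu_j)/(\widehat\lambda_i-\widehat\lambda_j)$ lies within $1/8$ of $1$. The nodes $\widehat\lambda_i$ are $\gamma$-separated, so, with indices in $\{0,k+1,\dots,n\}$,
$$
\Gamma:=\sum_{i<j}\Bigl|\log\frac{\mu_i-\mu_j}{\widehat\lambda_i-\widehat\lambda_j}\Bigr|
\le\frac87\sum_i|d_i|\sum_{j\ne i}\frac1{|\widehat\lambda_i-\widehat\lambda_j|}
\le\frac87\cdot1.01\,h\cdot\frac{4\sqrt{n-k}}\gamma\le5\chi .
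$$
Here we used $\sum_{j=1}^{n-k}1/j\le2\sqrt{n-k}$ and $\sqrt{n-k}\le1/\zeta$.

When $\widehat\lambda$ is replaced by $\mu$, each term in (3.15) changes by a factor between $e^{-2\Gamma}$ and $e^{2\Gamma}$. Hence $\Psi(\mu)\le e^{20\chi}\Psi(\widehat\lambda)$, and (3.14) gives (3.12). ∎

Suppose that the hypotheses of (1.1) hold and that $s_i^\top(b-Az_0)\ne0$ for all $i>k$. Then $\gamma$, $\delta$ and $\zeta$ have positive limits as $t\to0$, and Lemma 3.2 gives $\chi=O(t^2)$.

For $\theta=\lambda_k$, the factor in (3.12) tends to $(1-\lambda_n/\lambda_k)^k<1$. The $k$ additional iterations cost as many products with $A(t)$ as the setup of deflated CG. So, for small $t$, PCG is at least as accurate as deflated CG for the same number of products, simultaneously for all $\ell$.

## 4. Sharpness of the bound

We now show that the remainder in (3.8) reflects the actual worst case, even with a single reused eigenpair and several additional iterations. The weighting of the initial error by Lagrange coefficients follows Greenbaum's construction of worst-case data for CG [7].

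**Theorem 4.1.** *Let $\kappa=1+q>1$, let $\ell,m\ge1$ be integers, and let*
$$d=\frac{q}{(\ell+1)(m+2)},\qquad 0<t\le\frac d4 .$$
*There exist a matrix $A$ with simple eigenvalues, $\lambda_1=\kappa$ and $\lambda_n=1$, a symmetric $E$ with $\|E\|_F=1$, and a vector $b$ with the following properties. The matrix $A(t)$ is SPD. For $k=1$ and $z_0=s_1s_1^\top b/\lambda_1$, we have $\varepsilon^D_\ell=0$, while for every $\theta\in(0,\kappa]$,*
$$\varepsilon^P_{\ell+m}\ge\frac1{28(m+1)}\Bigl(\frac d{2\kappa}\Bigr)^mR_\ell\Bigl(q,\frac{t^2}{\kappa^2}\Bigr)\,\varepsilon_0 . \tag{4.1}$$

*Proof.* *Construction.* Let $\epsilon=t/\kappa\le1/24$, $q'=q\ell/(\ell+1)$ and $\kappa'=1+q'$. Then $\kappa'=\kappa-(m+2)d$ and $\kappa'\ge\kappa/2$.

Let $y_0,\dots,y_{\ell-1}$ be the points in (3.6) for the parameters $(q',\epsilon^2)$, and set $y_\ell=\kappa'$. For $0\le j\le\ell$, let $L_j=\prod_{i\ne j}y_i/|y_i-y_j|$, and put $L=\sum_{j<\ell}L_j$. Lagrange interpolation of $\mathcal T$ at these points, evaluated at $0$, gives
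$$L+L_\ell/\epsilon^2=1/R_\ell(q',\epsilon^2). \tag{4.2}$$

Let $a_i=\kappa'+(i+1)d$ for $0\le i\le m$, and take
$$A=\operatorname{diag}(\kappa,a_0,\dots,a_m,y_0,\dots,y_{\ell-1}),\qquad E=\tfrac1{\sqrt3}\bigl(s_1s_1^\top+s_1u^\top+us_1^\top\bigr).$$
Here $s_1$ is the first coordinate vector. The vector $u$ equals $(m+1)^{-1/2}$ in the coordinates of the $a_i$ and is zero elsewhere. Since $t<a_0$, the matrix $H=A+tE$ is SPD.

Let $v$ be supported on the coordinates of the $y_j$, with $y_jv_j^2=L_j/L$. Set
$$z_0=-\kappa^{-1/2}s_1,\qquad \rho=\kappa^{-1/2}\frac\epsilon{\sqrt3+\epsilon},\qquad x^*=z_0+\rho s_1+v,\qquad b=Hx^* .$$
Then $s_1^\top b=-\sqrt\kappa$, so $z_0$ has the stated form. Also, $1\le\varepsilon_0^2\le1+\epsilon^2/3$.

The matrix $PH$ annihilates $s_1$ and acts as $A$ on the coordinates of the $y_j$. The polynomial with roots $y_0,\dots,y_{\ell-1}$ therefore shows that $\varepsilon^D_\ell=0$.

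*Spectrum of the preconditioned matrix.* The matrix $UHU$ is the direct sum of $\operatorname{diag}(y_0,\dots,y_{\ell-1})$ and an arrowhead block. This block has diagonal $\theta',a_0,\dots,a_m$, where $\theta'=\theta(1+\epsilon/\sqrt3)$. The off-diagonal entries of its first row and column all equal
$$z=t\sqrt{\frac{\theta}{3\kappa(m+1)}}\le\frac d4 .$$
The $i$th of the coordinate vectors for $a_0,\dots,a_m$ has residual $z$, so the block has an eigenvalue $\mu_i$ with $|\mu_i-a_i|\le d/4$. The numbers $\mu_0,\dots,\mu_m$ lie in $[\kappa'+d/2,\kappa]$ and are at least $d/2$ apart.

Let $(f,g_0,\dots,g_m)$ be a unit eigenvector for $\mu_i$. It satisfies
$$(\mu_i-a_j)g_j=zf,\qquad z\sum_jg_j=(\mu_i-\theta')f .$$
The first relation gives $|g_j|\le|f|/3$ for $j\ne i$. Since $|\mu_i-\theta'|\le\kappa$, the second gives $|g_i|\le(\kappa/z+m/3)|f|$. As $\kappa/z\ge4(m+2)$,
$$1\le|f|+\sum_j|g_j|\le\Bigl(1+\frac{2m}3+\frac\kappa z\Bigr)|f|\le\frac{2\kappa}z|f| .$$

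The initial error of the preconditioned system is $\rho\sqrt{\kappa/\theta}\,s_1+v$. Its component along this eigenvector has energy norm
$$\sqrt{\mu_i}\,\rho\sqrt{\frac\kappa\theta}\,|f|\ge\sqrt{\frac\kappa2}\cdot\frac\epsilon{2\sqrt\theta}\cdot\frac z{2\kappa}\ge\frac{\epsilon^2}{10\sqrt{m+1}} .$$
If $p\in\mathbb P_{\ell+m}(0)$ is the PCG polynomial, it follows that
$$(\varepsilon^P_{\ell+m})^2\ge\sum_{j<\ell}\frac{L_j}Lp(y_j)^2+\frac{\epsilon^4}{100(m+1)}\sum_{i=0}^mp(\mu_i)^2. \tag{4.3}$$

*Interpolation.* Interpolate $p$ at the $\ell+m+1$ nodes $y_0,\dots,y_{\ell-1},\mu_0,\dots,\mu_m$, and evaluate at $0$. We have $\mu_i/(\mu_i-y_j)\le\kappa'/(\kappa'-y_j)$ and $y_j/(\mu_i-y_j)\le y_j/(\kappa'-y_j)$. Moreover, each $\mu_i$ is at distance at least $d/2$ from every other node.

Hence the Lagrange coefficient of $y_j$ is at most $(2\kappa/d)^mL_j$ in absolute value, and that of $\mu_i$ is at most $(2\kappa/d)^mL_\ell$. By the Cauchy–Schwarz inequality, (4.3) and (4.2),
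$$
1\le\Bigl(\frac{2\kappa}d\Bigr)^m\Bigl(L+\frac{10(m+1)L_\ell}{\epsilon^2}\Bigr)\varepsilon^P_{\ell+m}\le\Bigl(\frac{2\kappa}d\Bigr)^m\frac{10(m+1)}{R_\ell(q',\epsilon^2)}\,\varepsilon^P_{\ell+m}.
$$
Lemma 3.5(iii) gives $R_\ell(q,\epsilon^2)\le e\,R_\ell(q',\epsilon^2)$. Since $10e\,\varepsilon_0<28$, this proves (4.1). ∎

To compare (4.1) with (3.8), take $m=1$, $\kappa\ge2$ and $\theta\in[(1+\kappa)/2,\kappa]$. This range contains both scalings considered in [3].

In the example, the spectrum of $UHU$ then lies in $[1,\kappa+t]$, and $\sigma\le2$. Lemma 3.2 gives $\nu\le2t$ and $\omega\le2\epsilon$, so $\eta_\ell\le40\ell^2\epsilon^2$. Since $q+t\le q(1+1/\ell)$, parts (ii) and (iii) of Lemma 3.5 bound the right-hand side of (3.8). Together with (4.1), this gives
$$
\frac{R_\ell(q,t^2/\kappa^2)}{672(\ell+1)}\le\frac{\varepsilon^P_{\ell+1}}{\varepsilon_0}\le330\,\ell^2R_\ell(q,t^2/\kappa^2),\qquad 0<t\le\frac q{12(\ell+1)} .
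$$

In this range, the remainder of (3.8) is therefore attained within a factor $O(\ell^3)$, with an absolute constant. The data in the example depend on $t$ and $\ell$, so this is a worst-case statement. The example also shows that no bound $\varepsilon^P_{\ell+m}\le C\varepsilon^D_\ell$ holds for all data. Theorem 3.10 thus needs some hypothesis beyond positive definiteness.

## 5. Conclusion

We compared deflated CG with spectrally preconditioned CG when eigenpairs of $A$ are reused for $A+tE$. For every SPD perturbed matrix, the two energy-norm errors bound each other up to an explicit remainder that involves no spectral gap. This strengthens the main theorem of [3] and covers multiple eigenvalues and arbitrary perturbation directions. In the range described in Section 4, the remainder of the upper bound is optimal up to a factor $O(\ell^3)$. For nondegenerate data that satisfy $\chi\le1/16$, the remainder disappears after $k$ additional iterations.

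We have not closed the polynomial gap between the upper and lower bounds, and we do not claim that the reverse inequality (3.9) is sharp. The effect of rounding errors on the comparison also remains open.
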